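# No Universal Analytic Critic: Polynomials Are Essentially Optimal for Expected Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected policy gradients (EPG) replace the sampled action in a policy gradient by an analytic integral over actions. Polynomial critics make this possible in principle for any continuous $Q$-function, but they are very large. Ciosek and Whiteson asked whether a more suitable universal approximator admits analytic integrals. We show that, under standard cryptographic assumptions, no efficient one does. There are Lipschitz ReLU networks of polynomial size, with two hidden layers, that no critic with an efficiently computable Gaussian EPG update can approximate, whatever its form. Such a critic explains at most a prescribed inverse-polynomial fraction of the network's variance, and of its policy gradient for narrow policies. The depth is minimal. Under an exponential version of the assumption, we also determine the price of analytic quadrature. For accuracy $\epsilon\le d^{-1/2}$ in $d$ action dimensions it is $(2/(\epsilon\sqrt d))^{\Theta(d)}$, and polynomial critics attain it. The bounds concern the existence of the critic, so unlimited data and training time do not help. We give a similar result for factored softmax policies.

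## 1. Introduction

An actor-critic method improves its policy using an integral of the critic over actions. Stochastic policy gradients estimate this integral from a sampled action. *Expected policy gradients* (Ciosek and Whiteson, 2020) compute it analytically, which removes the sampling error at each state. The approach needs a critic that is both accurate and integrable.

These requirements are compatible when size is ignored. Polynomials approximate any continuous function and have closed-form Gaussian integrals, and Ciosek and Whiteson call EPG universal for this reason. However, polynomials scale badly with the number of action dimensions, and the critic in their experiments is a ReLU network with two hidden layers. They leave open whether a more suitable universal approximator admits analytic updates (their Section 5.1). Trigonometric and radial basis critics have since been added to the list (Fellows et al., 2018), but no integrable class is known to match the efficiency of neural networks.

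Existing lower bounds do not settle the question. Some apply to one architecture, and so leave room for the next. Others show that a given network is hard to integrate to high precision, which leaves room for a nearby function that is easy to integrate. Nor can one argue that a nearby function would reveal a hard integral approximately, because sampling already approximates these integrals cheaply.

This article answers the question for all approximators at once. We make three contributions. First, we show that no critic with an efficient analytic update captures even a small part of certain two-hidden-layer networks (Corollary 4). This assumes only a pseudorandom generator whose output bits each read a constant number of input bits. Second, when such generators are exponentially secure, we show that polynomial critics are optimal up to a constant in the exponent for every accuracy $\epsilon\le d^{-1/2}$, and up to a logarithm in the exponent for larger $\epsilon$ (Corollary 5). Third, we extend the impossibility result to narrow Gaussian, squashed and factored softmax policies (Section 6).

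The main idea is that a closed form gives away more than an integral. It can be continued to imaginary policy means, where it becomes the Fourier transform of the critic (Section 4). We build a small network whose spectrum lies on a sparse pseudorandom set (Section 5). Any critic that resembles the network has a large Fourier transform on that set, so its EPG formula would recognize the set.

## 2. Background

EPG treats each state separately, so we fix a state and regard a critic as a function of the action $a\in\mathbb R^d$. Every bounded function arises in this way, up to a constant, as the $Q$-function of a one-state Markov decision process.

We measure actions in units of the initial exploration noise. Let $\pi_0=\mathcal N(0,I_d)$ and $Z\sim\pi_0$. Write $\|\cdot\|$ and $\mathbb V$ for the $L^2$ norm and the variance under $\pi_0$, and $|\cdot|$ for the Euclidean norm. A *critic* is any real $\hat Q\in L^2(\pi_0)$. Thus $\mathbb V[Q-\hat Q]$ is its mean squared error in the advantage. For the policy $\mathcal N(\mu,\sigma^2I)$ with $0<\sigma\le1$, the EPG update for the mean is
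$$
I^{\hat Q}_\sigma(\mu)=\nabla_\mu\mathbb E\,\hat Q(\mu+\sigma Z)=\sigma^{-1}\mathbb E[Z\hat Q(\mu+\sigma Z)].
$$
To compare updates for narrow policies, we draw the mean from $\nu_\sigma=\mathcal N(0,(1-\sigma^2)I)$, so that the action still has law $\pi_0$. We write $\|\cdot\|_\sigma$ for the norm of $L^2(\nu_\sigma)$. If $a\sim\nu_\sigma$ is independent of $Z$, then $\mathbb E[Z\mid a+\sigma Z]=\sigma(a+\sigma Z)$. Hence
$$
\mathbb E_{a\sim\nu_\sigma}I^{\hat Q}_\sigma(\mu+a)=I^{\hat Q}_1(\mu).\tag{1}
$$

A *network of size $S$* is a ReLU network with two hidden layers, a linear output, at most $S$ units, and weights and biases bounded by $S$. A *circuit* is a Boolean circuit with gates of fan-in two.

A map $G:\{0,1\}^n\to\{0,1\}^m$ is *$\ell$-local* if each output bit depends on at most $\ell$ input bits. It is a *$\lambda$-generator* if $n+\lambda\le m\le2n$ and no circuit with at most $2^\lambda$ gates distinguishes $G(u)$, for uniform $u$, from a uniform string with advantage greater than $2^{-\lambda}$.

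**Assumption A.** For some $\ell$ and all large $n$, there is an $\ell$-local $\lambda(n)$-generator on $n$ bits, where $\lambda(n)/\log n\to\infty$.

**Assumption B.** The same holds with $\lambda(n)=c_0n$ for a constant $c_0>0$.

Assumption A says that $\mathrm{NC}^0$ contains a pseudorandom generator secure against polynomial-size circuits. The required stretch is obtained by running copies on disjoint blocks of the seed. Such a generator exists if some function in $\mathrm{NC}^1$ is one-way against polynomial-size circuits (Applebaum et al., 2006; Haitner et al., 2013), as the usual factoring and lattice assumptions imply. Assumption B is the existence of exponentially hard local generators with linear stretch. Applebaum (2017) derives it from exponentially hard, almost regular, local one-way functions.

## 3. The Cost of Analytic Expected Policy Gradients

We need a meaning of "analytic" that does not depend on a list of permitted formulas. A closed form gives $p$ digits of the answer with work polynomial in $p$, whereas Monte Carlo needs work exponential in $p$. We use only this property.

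**Definition 1 (Cost of Quadrature).** *Let $\operatorname{cost}_p(\hat Q)$ be the least number of gates in a circuit that, given $\mu\in2^{-p}\mathbb Z^d$ with $|\mu|\le1$, outputs each coordinate of $I_1^{\hat Q}(\mu)$ in fixed-point binary to within $2^{-p}$. A sequence of critics $\hat Q_d$ is analytic if $\operatorname{cost}_p(\hat Q_d)$ is bounded by a polynomial in $d$ and $p$.*

The definition asks for one covariance, for means near zero, and for no covariance update. The circuit may depend on the critic in any way.

Sums of polynomially many monomials of polynomial degree, sinusoids or Gaussian radial basis functions are analytic when their parameters have polynomial bit length. So are ReLU networks with one hidden layer. The unit $\max(0,v^\top a+t)$ contributes $v\Pr[v^\top(\mu+Z)+t>0]$ to the update, which is a value of the normal distribution function times $v$.

Polynomial critics give the following benchmark.

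**Observation 2 (Polynomial Critics).** *Let $Q$ be 1-Lipschitz and $r=\lceil\epsilon^{-2}\rceil$. Some polynomial $\hat Q$ satisfies $\|Q-\hat Q\|\le\epsilon$ and $\operatorname{cost}_p(\hat Q)\le\binom{r+d}{d}\operatorname{poly}(r,d,p)$.*

*Proof.* Expand $Q=\sum_\alpha c_\alpha \mathrm{He}_\alpha/\sqrt{\alpha!}$ in Hermite polynomials, and let $|\alpha|$ denote total degree. We have $\sum_\alpha|\alpha|c_\alpha^2=\mathbb E|\nabla Q|^2\le1$. Truncation at degree $r$ therefore has squared error at most $1/r$. Since $\mathbb E\,\mathrm{He}_\alpha(\mu+Z)=\mu^\alpha$, the update is the gradient of a polynomial with $\binom{r+d}{d}$ terms, whose nonconstant coefficients lie in $[-1,1]$. ∎

### 3.1 General Lower Bound

Both of our main results follow from one theorem, which has no unproved hypothesis other than the security of the given $G$.

**Theorem 3 (General Lower Bound).** *For each $\ell\ge2$ there is a constant $C_0$ with the following property. Let $G:\{0,1\}^n\to\{0,1\}^m$ be an $\ell$-local $\lambda$-generator, let $b$ divide $n$ and $m$, and let $0<\delta<1$. Put*
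$$
q=2^b,\qquad D=(n+m)/b,\qquad \rho=n/\lambda,\qquad \kappa=q\rho/\delta,
$$
*and suppose that $2^\lambda\ge(\kappa D)^{C_0}$. Then for every $d\ge D$ there are a number $1\le L\le\kappa^{C_0}\sqrt D$ and a 1-Lipschitz network $Q$ on $\mathbb R^d$, of size at most $(\kappa D)^{C_0}$, such that:*

*(a) $|Q|\le1/L$, $\mathbb V[Q]\ge1/(4L^2)$, and $\|I^Q_\sigma\|_\sigma\ge1/4$ for all $0<\sigma\le1/(2L)$.*

*(b) If a critic $\hat Q$ satisfies either*
$$
\mathbb V[Q-\hat Q]\le(1-\delta)\,\mathbb V[Q]\tag{2}
$$
*or, for some $0<\sigma\le1/(2L)$,*
$$
\|I^Q_\sigma-I^{\hat Q}_\sigma\|_\sigma^2\le(1-\delta)\,\|I^Q_\sigma\|_\sigma^2,\tag{3}
$$
*then $\operatorname{cost}_p(\hat Q)>2^{\lambda/2}$ for every $p\ge(\kappa D)^{C_0}$.*

The theorem is proved in Sections 4 and 5. Conditions (2) and (3) only ask the critic to do slightly better than the zero function.

**Corollary 4 (No Universal Analytic Critic).** *Under Assumption A, for every $c>0$ there are 1-Lipschitz networks $Q_d$ of polynomial size and numbers $L_d\le\operatorname{poly}(d)$, satisfying (a), with the following property. For every analytic sequence $\hat Q_d$, all large $d$ and all $\sigma\le1/(2L_d)$,*
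$$
\mathbb V[Q_d-\hat Q_d]>(1-d^{-c})\,\mathbb V[Q_d]\quad\text{and}\quad\|I_\sigma^{Q_d}-I_\sigma^{\hat Q_d}\|_\sigma^2>(1-d^{-c})\,\|I_\sigma^{Q_d}\|_\sigma^2 .
$$

*Proof.* Apply Theorem 3 with $n=\lfloor d/3\rfloor$, $b=1$ and $\delta=d^{-c}$. Then $D\le d$ and $\kappa D\le\operatorname{poly}(d)$, while $2^{\lambda(n)/2}$ eventually exceeds every polynomial. At $p=\lceil(\kappa D)^{C_0}\rceil$ an analytic sequence has polynomial cost, so (2) and (3) both fail. ∎

**Corollary 5 (Optimality of Polynomial Critics).** *Under Assumption B there are $c,C>0$ such that the following holds for all $d\ge C$ and $0<\epsilon\le1/C$. Put $r=\lceil\epsilon^{-2}\rceil$ and $d'=\min(d,r)$. There is a 1-Lipschitz network $Q$ on $\mathbb R^d$, of size at most $r^C$, for which*
$$
\|Q-\hat Q\|\le\epsilon\quad\Longrightarrow\quad\operatorname{cost}_p(\hat Q)\ge\binom{r+d'}{d'}^{c}\quad\text{for all }p\ge r^C.
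$$

*Proof.* Let $n=bd_1$, where $d_1$ exceeds a large constant. Discard fewer than $b$ output bits of the generator so that $b$ divides $m$. This leaves a $\lambda$-generator with $\lambda=c_0n/2$. Take $\delta=1/2$. Then $\kappa=4q/c_0$ and $D\le3d_1$, so $2^\lambda\ge(\kappa D)^{C_0}$ for every $b\ge1$. Theorem 3 gives $8L^2\le q^{C_2}d_1$ for a constant $C_2\ge1$.

Now choose
$$
d_1=\lfloor d'/2^{C_2+1}\rfloor,\qquad b=\left\lfloor C_2^{-1}\log_2\frac{r}{2d_1}\right\rfloor\ge1 .
$$
Then $D\le d$, $\kappa D\le r^{O(1)}$ and $8L^2\le r/2\le\epsilon^{-2}$. By (a), $\epsilon^2\le\mathbb V[Q]/2$, so $\|Q-\hat Q\|\le\epsilon$ implies (2). The cost therefore exceeds $2^{c_0bd_1/4}$. Finally, $bd_1$ is at least a constant times $d'\log_2(2r/d')$, and $\binom{r+d'}{d'}\le(2r/d')^{3d'}$. ∎

For $\epsilon\le d^{-1/2}$ we have $d'=d$. Observation 2 and Corollary 5 then show that the worst-case cost of the best critic, at precision $p=\lceil r^C\rceil$, is
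$$
\binom{r+d}{d}^{\Theta(1)}=\left(\frac{2}{\epsilon\sqrt d}\right)^{\Theta(d)}.
$$
For larger $\epsilon$ it lies between $2^{\Omega(\epsilon^{-2})}$ and $d^{O(\epsilon^{-2})}$. By contrast, averaging $\nabla Q$ over $r$ sampled actions estimates any update with root mean squared error at most $\epsilon$, in every dimension.

Some hardness assumption is unavoidable with present techniques. If $\#\mathrm P$ had polynomial-size circuits, exponentially fine Riemann sums would make the networks $Q_d$ themselves analytic.

## 4. Analytic Quadrature Reveals the Spectrum

We first show that Gaussian integrals at real means, known to polynomially many digits, give efficient access to the Fourier transform.

**Lemma 6 (Imaginary Policy Means).** *Let $1/2\le v\le1$ and $a\sim\mathcal N(0,vI_d)$. Suppose that $\mathbb Eh(a)^2\le1$, and put $U(\mu)=\mathbb Eh(\mu+a)$. Let $R\ge\max(2,D)$ be an integer. There is a circuit that, given $\xi\in\mathbb Z^D\times\{0\}^{d-D}$ with $|\xi|\le R$, computes*
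$$
\mathbb E[h(a)e^{i\xi^\top a}]
$$
*to within $2^{-R}$. It uses $R^{O(1)}$ gates and $R^{O(1)}$ evaluations of $U$ in the unit ball, with arguments and values of $R^{O(1)}$ binary digits. If $U(0)=0$, evaluations of the first $D$ coordinates of $\nabla U$ can be used instead.*

*Proof.* The formula
$$
U(z)=\mathbb E\left[h(a)\exp\left(z^\top a/v-z^\top z/(2v)\right)\right]
$$
extends $U$ to an entire function on $\mathbb C^d$. Cauchy–Schwarz gives $|U(z)|\le e^{|z|^2/(2v)}\le e^{|z|^2}$. Substituting $z=iv\xi$ gives
$$
\mathbb E[h(a)e^{i\xi^\top a}]=e^{-v|\xi|^2/2}\,U(iv\xi).\tag{4}
$$

Put $\varphi(t)=U(t\xi)$ or, in the gradient case, $\varphi(t)=\xi^\top\nabla U(t\xi)$. In both cases $|\varphi|\le e^{25R^2}$ on $|t|\le4$, using Cauchy's estimate in the second. Let $N=40R^2$, and let $\Delta$ be the largest power of two not exceeding $1/(2NR)$. Let $\varphi_N$ be the polynomial interpolating $\varphi$ at $t_j=j\Delta$ for $0\le j<N$. The points $t_j\xi$ are dyadic and lie in the unit ball. For $|t|\le1$, Hermite's remainder formula gives
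$$
|\varphi(t)-\varphi_N(t)|=\left|\frac1{2\pi i}\oint_{|s|=4}\frac{\varphi(s)}{s-t}\prod_j\frac{t-t_j}{s-t_j}\,ds\right|\le\frac43e^{25R^2}\left(\frac37\right)^N\le2^{-R-1}.
$$

Thus $U(iv\xi)$ is within $2^{-R-1}$ of $\varphi_N(iv)$ in the first case, and of $\int_0^{iv}\varphi_N$ in the second. Each is a linear combination of the values $\varphi(t_j)$. The weights do not depend on $\xi$ and have modulus at most $(2/\Delta)^N$, so $R^{O(1)}$ digits suffice throughout. We store the weights in the circuit, along with a table of $e^{-v|\xi|^2/2}$ indexed by the integer $|\xi|^2\le R^2$, and apply (4). ∎

The weights are exponentially large. This is harmless for a closed form, but it makes the same computation useless with sampled estimates.

## 5. A Network with a Hidden Spectrum

Fix the data of Theorem 3. Below, $C$ denotes constants that depend only on $\ell$ and may change between occurrences. A quantity is *polynomial* if it is at most $(\kappa D)^C$. This includes $n$ and $m$. We set
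$$
w=\kappa^{-C_1}
$$
for a large constant $C_1$ depending on $\ell$. We choose $C_0$ last, so that $\lambda\ge40$ and every polynomial quantity that occurs is at most $(\kappa D)^{C_0/20}\le2^{\lambda/20}$. We write $\mathcal F$ for Fourier coefficients with respect to the uniform probability measure, both on $\mathbb Z_q^D$ and on $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$.

### 5.1 Finitely Many Actions

Group the bits $b$ at a time, so that $G$ maps $\mathbb Z_q^{n/b}$ to $\mathbb Z_q^{m/b}$. Given signs $\chi(u)\in\{\pm1\}$, define a function on $\mathbb Z_q^D$ by
$$
f_0(u,x)=\chi(u)\,e^{2\pi i\,x^\top G(u)/q}.
$$
Its Fourier coefficients are
$$
\mathcal Ff_0(\eta,y)=2^{-n}\sum_{u:\,G(u)=y}\chi(u)\,e^{-2\pi i\,\eta^\top u/q}.\tag{5}
$$
They vanish unless $y$ is an output of $G$, so at most $4^n$ are nonzero. By Parseval's identity and Cauchy–Schwarz,
$$
\sum|\mathcal Ff_0|\le2^n.\tag{6}
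$$

Let $P(\eta,y)=4^{-n}|G^{-1}(y)|$. This is the law of $(\eta,G(u))$ for independent uniform $\eta$ and $u$. The signs serve to spread the spectrum roughly according to $P$, even when $G$ is not injective.

**Lemma 7 (Flat Spectrum).** *There is a polynomial $\Gamma$ over $\mathbb F_2$ in the bits of $u$, of degree at most three and with at most $C\rho^2n$ monomials, such that $\chi=(-1)^\Gamma$ gives*
$$
\sum_{P>0}|\mathcal Ff_0|^4/P\le3\cdot2^{\lambda/25}.
$$

The proof is in the Appendix. We fix this $\chi$.

Let $K$ be a polynomially bounded integer, to be fixed in Section 5.4, and put $\varepsilon_0=2^{-n}(2K+1)^{-D}$. A *probe* is a function $X:\mathbb Z^D\to[0,1]$ that vanishes outside $[-K,K]^D$, satisfies $\sum_kX(k)^2\le1$, and is computed on that box to within $\varepsilon_0/4$ by a circuit with at most $2^{0.9\lambda}$ gates. We will obtain a probe from the spectrum of a critic with a cheap update.

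**Lemma 8 (Hidden Spectrum).** *Let $W_1:\mathbb Z\to[0,1]$ satisfy $\sum_{j\equiv z\ (\mathrm{mod}\ q)}W_1(j)^2\le1$ for every $z$, and let $W(k)=\prod_jW_1(k_j)$. For every probe $X$ and every $k_0\in\mathbb Z^D$,*
$$
\sum_{k\in\mathbb Z^D}X(k-k_0)\,W(k)\,|\mathcal Ff_0(k\bmod q)|\le2^{-\lambda/10}.
$$

*Proof.* We omit "mod $q$" in the arguments of $\mathcal Ff_0$ and $P$. Put $\alpha=2^{-\lambda/10}$ and $\theta=\alpha2^{-n}/4$, and suppose the sum exceeds $\alpha$.

For $k$ in the box $k_0+[-K,K]^D$, compute $X(k-k_0)-\theta W(k)$ to within $\varepsilon_0/2$. Let $E$ be the set where the result exceeds $\varepsilon_0/2$. Then $X(k-k_0)>\theta W(k)$ on $E$, and $X(k-k_0)\le\theta W(k)+\varepsilon_0$ elsewhere. By (6), the terms outside $E$ contribute at most
$$
\theta\sum_kW^2|\mathcal Ff_0|+\varepsilon_0(2K+1)^D\le\theta2^n+2^{-n}\le\alpha/2.
$$
Applying Cauchy–Schwarz twice to the remaining terms, and then Lemma 7, we get
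$$
\frac\alpha2\le\Big(\sum_EW^2|\mathcal Ff_0|^2\Big)^{1/2}\le\Big(3\cdot2^{\lambda/25}\sum_EW^2P\Big)^{1/4}.\tag{7}
$$

We now test a string $y$ as follows. Draw $\eta$ uniformly. Independently lift each coordinate of $(\eta,y)$ to an integer $k_j$ in the same residue class, chosen with probability $W_1(k_j)^2$, and reject with the leftover probability. Accept if $k\in E$.

By (7), the test accepts $y=G(u)$ with probability
$$
\sum_EW^2P\ge2^{-0.44\lambda}/48.
$$
It accepts a uniform $y$ with probability
$$
2^{-n-m}\sum_EW^2\le2^{-n-m}\theta^{-2}=16\alpha^{-2}2^{n-m}\le16\cdot2^{-0.8\lambda}.
$$
The difference exceeds $2^{-\lambda}$.

To turn the test into a circuit, draw $\eta$ in advance, together with one lift for each coordinate and residue. Fix an outcome that preserves the advantage. For each of the $qD$ lifts, store either a rejection flag or, if it lies in the box, its offset from $k_0$ and polynomially many digits of its $W_1$-value. The circuit has at most $2^{0.9\lambda}+2^{\lambda/20}\le2^\lambda$ gates. This contradicts the security of $G$. ∎

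### 5.2 Continuous Actions

We can write $f_0=\exp(i\sum_{t=1}^T\psi^0_t)$, where each $\psi_t^0:\mathbb Z_q^D\to[0,2\pi)$ reads a set $S_t$ of at most $\ell+1$ coordinates. Indeed, expanding the coordinates of $G(u)$ in binary gives one term for each output bit, and $\Gamma$ gives one term for each monomial. Let $\deg j$ be the number of sets $S_t$ containing $j$, and put
$$
T'=D+(\ell+1)T\le C\rho^2n.
$$

Choose smooth $\beta,\omega:\mathbb T\to[0,1]$, and let $\beta_z,\omega_z$ be their translates by $2\pi z/q$ for $z\in\mathbb Z_q$. We require that:

- $\beta=1$ on $|\vartheta|\le(1-2w)\pi/q$ and $\beta=0$ on $|\vartheta|\ge(1-w)\pi/q$;
- $\sum_z\omega_z=1$, and $\omega=1$ on the support of $\beta$;
- all derivatives of order at most $\ell+3$ are bounded by $(q/w)^C$.

Mollified indicators of intervals have these properties. Put $\phi=\sum_z\beta_z$ and define on $\mathbb T^D$
$$
\psi_t(\vartheta)=\sum_{z\in\mathbb Z_q^{S_t}}\psi_t^0(z)\prod_{j\in S_t}\omega_{z_j}(\vartheta_j),\qquad F(\vartheta)=e^{i\sum_t\psi_t(\vartheta)}\prod_{j=1}^D\phi(\vartheta_j).
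$$
Then $F(\vartheta)=\sum_zf_0(z)\prod_j\beta_{z_j}(\vartheta_j)$. Hence $|\mathcal FF(k)|=W(k)|\mathcal Ff_0(k)|$, where $W_1=q|\mathcal F\beta|$. This $W_1$ satisfies the hypothesis of Lemma 8. To see this, apply Parseval's identity to $\sum_{z'}e^{2\pi izz'/q}\beta_{z'}$, whose modulus is at most one.

For a probe $X$, define the seminorm
$$
[g]=\sup_{k_0}\sum_kX(k-k_0)\,|\mathcal Fg(k)|.
$$
Lemma 8 now reads
$$
[F]\le2^{-\lambda/10}.\tag{8}
$$

Two changes to $F$ are needed. We must remove the cutoff $\prod_j\phi(\vartheta_j)$, which vanishes at most points when $w$ is a constant and $D$ is large. We must also freeze the coordinates of high degree, so that the Lipschitz constant has the right order. Let
$$
B_0=\{j:\deg j>T'/(wD)\},
$$
so that $|B_0|\le wD$. Write $\vartheta^B$ for $\vartheta$ with the coordinates in $B$ set to zero, and put
$$
\Psi(\vartheta)=\sum_t\psi_t(\vartheta^{B_0}).
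$$

We use the following standard consequence of Parseval's identity and Cauchy–Schwarz. If $g$ depends on at most $\ell+1$ coordinates, and its derivatives up to order $\ell+3$ are bounded by $(q/w)^C$, then
$$
\sum_k(1+|k|)\,|\mathcal Fg(k)|\le(q/w)^C.\tag{9}
$$

**Lemma 9 (Removing the Cutoff).** *There is a decomposition $e^{i\Psi}=f^\sharp+f^\flat$ such that:*

1. *$[f^\sharp]\le2^{-0.09\lambda}$ for every probe.*
2. *$\mathbb E|f^\flat(\vartheta)|^2\le4\sqrt w$ whenever each coordinate of the random point $\vartheta$ has density at most 2 with respect to the uniform law.*

*Proof.* Let $\|g\|_A=\sum_k|\mathcal Fg(k)|$. Multiplication by a character leaves the seminorm unchanged, so $[gf]\le\|g\|_A[f]$. Averaging over some coordinates deletes Fourier coefficients, so it cannot increase the seminorm.

For any set $B$, the disjointness of the supports of the $\beta_z$ gives
$$
F(\vartheta)\prod_{j\in B}\beta(\vartheta_j)=F(\vartheta^B)\prod_{j\in B}\beta(\vartheta_j)^2.
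$$
Average this identity over the coordinates in $B$. The mean of $\beta^2$ is at least $1/(2q)$, so (9) yields
$$
[F(\vartheta^B)]\le(2q\|\beta\|_A)^{|B|}[F]\le(q/w)^{C|B|}[F].\tag{10}
$$

For $B$ disjoint from $B_0$, put $\bar B=B\cup B_0$ and
$$
g_B(\vartheta)=\prod_{j\in B}(1-\phi(\vartheta_j))\prod_{j\notin\bar B}\phi(\vartheta_j),\qquad N(B)=\sum_{j\in B}(1+\deg j).
$$
The $g_B$ are nonnegative and sum to one. Let $N_0=\sqrt w\,T'$, and define
$$
f^\sharp=e^{i\Psi}\sum_{N(B)\le N_0}g_B,\qquad f^\flat=e^{i\Psi}\sum_{N(B)>N_0}g_B.
$$

For the second claim, draw $B$ with probability $g_B(\vartheta)$. The set $\{\phi\ne1\}$ has uniform measure at most $2w$, so $\Pr[j\in B]\le4w$ and $\mathbb EN(B)\le4wT'$. By Markov's inequality,
$$
\mathbb E|f^\flat|^2\le\mathbb E|f^\flat|=\Pr[N(B)>N_0]\le4\sqrt w.
$$

For the first claim, use $\phi(0)=1$ to write
$$
g_Be^{i\Psi}=F(\vartheta^{\bar B})\prod_{j\in B}(1-\phi(\vartheta_j))\prod_{t:\,S_t\cap B\ne\emptyset}e^{i\psi_t(\vartheta^{B_0})-i\psi_t(\vartheta^{\bar B})}.
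$$
The two products have at most $N(B)$ factors in total, and each factor satisfies (9). If $N(B)\le N_0$, then $|\bar B|\le2N_0$, and (10) gives $[g_Be^{i\Psi}]\le(q/w)^{CN_0}[F]$. The number of such sets is at most
$$
\sum_Bw^{|B|-N_0}\le w^{-N_0}(1+w)^D\le(e/w)^{N_0}.
$$
Hence $[f^\sharp]\le(q/w)^{CN_0}[F]$, with $C$ independent of $C_1$. The binary logarithm of this factor is at most $C\lambda\rho^3\sqrt w\log_2(q/w)$, which is at most $\lambda/100$ for large $C_1$. The claim follows from (8). ∎

### 5.3 The Network

Let $\tau=\lceil1000\rho\rceil$, and let $M_1=(q/w)^C$ be the bound (9) for the terms $\psi_t(\vartheta^{B_0})$. Define
$$
\Omega=\tau\left\lceil\frac{M_1T'}{w^2\sqrt D}\right\rceil,\qquad L=2\Omega,\qquad\Phi(a)=\Omega a_1+\Psi(\tau a_1,\dots,\tau a_D).
$$
Since $D\le T'\le C\rho^2bD$, we have $1/w\le\Omega\le\kappa^C\sqrt D$. Each coordinate occurs in at most $T'/(wD)$ terms of $\Psi$, and each term contributes at most $\tau M_1$ to the corresponding partial derivative. Therefore
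$$
|\nabla\Phi-\Omega e_1|\le w\Omega.\tag{11}
$$
The linear term makes the gradient of $\cos\Phi$ nearly a multiple of $e_1\sin\Phi$. This lets us treat values and policy gradients together.

**Lemma 10 (ReLU Realization).** *There is a 1-Lipschitz network $Q$ of polynomial size with $|Q|\le1/L$ and*
$$
\|LQ-\cos\Phi\|\le3w,\qquad\|2\nabla Q+e_1\sin\Phi\|\le5w.
$$

The first hidden layer approximates $\Phi$ and the second approximates the cosine. The details are in the Appendix.

### 5.4 Proof of the General Lower Bound

We take the network $Q$ of Lemma 10.

*Part (a).* For $j=1,2$, Gaussian integration by parts gives $\mathbb E[a_1e^{ij\Phi}]=ij\,\mathbb E[e^{ij\Phi}\partial_1\Phi]$ under $\pi_0$. By (11), $|\mathbb Ee^{ij\Phi}|\le1/\Omega+w\le2w$. Hence
$$
\mathbb V[\cos\Phi]\ge\tfrac12-w-4w^2,\qquad\mathbb E\sin^2\Phi\ge\tfrac12-w.
$$
Lemma 10 then gives $\mathbb V[LQ]\ge1/4$.

Let $s_\sigma(\mu)=\mathbb E\sin\Phi(\mu+\sigma Z)$. Since $I^Q_\sigma(\mu)=\mathbb E\nabla Q(\mu+\sigma Z)$, Jensen's inequality and Lemma 10 give
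$$
\|2I^Q_\sigma+e_1s_\sigma\|_\sigma\le5w.\tag{12}
$$
For $\sigma\le1/(2L)$, the Gaussian Poincaré inequality in $Z$ gives
$$
\|s_\sigma\|_\sigma^2\ge\mathbb E\sin^2\Phi-\sigma^2(1+w)^2\Omega^2\ge0.4.
$$
Thus $1/4\le\|I^Q_\sigma\|_\sigma\le1$.

*Part (b).* Suppose that $\hat Q$ satisfies (2) or (3), and that $\operatorname{cost}_p(\hat Q)\le2^{\lambda/2}$ for some $p\ge(\kappa D)^{C_0}$.

**Step 1: the critic correlates with $e^{i\Phi}$.** In any real inner product space, $\|x-y\|^2\le(1-\delta)\|x\|^2$ implies $\|y\|\le2\|x\|$ and $\langle x,y\rangle\ge\delta\|x\|^2/2$.

If (2) holds, set $\sigma=0$ and $h=\frac L2(\hat Q-\mathbb E\hat Q)$. Then $\|h\|\le1$ and $\mathbb E[h\cos\Phi]\ge\delta/16-3w$. In the notation of Lemma 6, with $v=1$, we have $U(0)=0$ and $\nabla U=\frac L2I_1^{\hat Q}$.

If (3) holds, set $h=\frac12e_1^\top I^{\hat Q}_\sigma$. Then $\|h\|_\sigma\le1$, and (12) gives $|\mathbb E_{\nu_\sigma}[hs_\sigma]|\ge\delta/32-5w$. With $v=1-\sigma^2$, identity (1) gives $U=\frac12e_1^\top I_1^{\hat Q}$.

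In both cases, for $\mu\sim\nu_\sigma$ independent of $Z$,
$$
\left|\mathbb E\left[h(\mu)e^{i\Phi(\mu+\sigma Z)}\right]\right|\ge\delta/32-5w.\tag{13}
$$

**Step 2: the critic supplies a probe.** From now on, functions on $\mathbb T^D$ read only the first $D$ coordinates of their argument. A unimodal density $g$ satisfies $s\sum_{j\in\mathbb Z}g(x+js)\le1+s\max g$ for $s>0$. It follows that each coordinate of $\tau\mu\bmod2\pi$ has density at most $1+4/\tau$ with respect to the uniform law. Since $D\le3n$, the joint density is at most
$$
M=(1+4/\tau)^D\le e^{12n/\tau}\le2^{\lambda/50}.
$$

Put $H(k)=\mathbb E[h(\mu)e^{i\tau k^\top\mu}]$. Every trigonometric polynomial $g$ satisfies $|\mathbb E[h(\mu)g(\tau\mu)]|\le\sqrt M\,\|g\|_{L^2(\mathbb T^D)}$. By duality, $\sum_k|H(k)|^2\le M$.

Let $X=|H|/\sqrt M$ on $[-K,K]^D$ and $X=0$ elsewhere. Apply Lemma 6 with $\xi=\tau k$ and a polynomial $R$ exceeding both $\tau K\sqrt D$ and $\log_2(8/\varepsilon_0)$. The quadrature circuit of $\hat Q$ supplies the evaluations, once unused inputs are set to zero and unused outputs are dropped. This computes $X$ to the required precision with polynomially many copies of that circuit and polynomially many further gates. So $X$ is a probe.

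**Step 3: the correlation is small.** Put $k_*=(\Omega/\tau)e_1\in\mathbb Z^D$ and $f(\vartheta)=e^{ik_*^\top\vartheta}e^{i\Psi(\vartheta)}$. Then $e^{i\Phi(a)}=f(\tau a)$, and $f$ is $\Omega$-Lipschitz.

Let $Y\in[-\pi,\pi]^D$ be independent of $\mu$ and $Z$, with independent coordinates drawn from the Fejér kernel of degree $K$. Then $\mathbb E|Y|^2\le CD/K$. Choose a polynomial $K$ such that $\Omega\,\mathbb E|Y|\le w$, and put $\vartheta=\tau\mu+\tau\sigma Z+Y$. Replacing $e^{i\Phi(\mu+\sigma Z)}$ by $f(\vartheta)$ changes the expectation in (13) by at most $w$.

Now split $f$ using Lemma 9. Each coordinate of $\vartheta$ has density at most 2 modulo $2\pi$, so the part containing $f^\flat$ contributes at most $2w^{1/4}$ by Cauchy–Schwarz. In the part containing $f^\sharp$, averaging over $Y$ and $Z$ deletes all frequencies outside $[-K,K]^D$ and does not enlarge the other coefficients. This part therefore contributes at most
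$$
\sum_{k\in[-K,K]^D}|H(k)|\,|\mathcal Ff^\sharp(k-k_*)|\le\sqrt M\,[f^\sharp]\le2^{-0.08\lambda}\le w.
$$
With (13), we obtain $\delta/32\le7w+2w^{1/4}$. This is false for large $C_1$, because $w\le(\delta/2)^{C_1}$. Theorem 3 is proved. ∎

## 6. Other Policy Classes

### 6.1 Narrow and Reparameterized Gaussians

Definition 1 uses unit variance. A critic cannot avoid Corollary 4 by offering a closed form only for a range of small variances.

**Observation 11 (Narrow Policies).** *Let $z_0\ge2$ be an integer and $\|\hat Q\|\le2^p$. Suppose that a circuit with $S$ gates evaluates $I^{\hat Q}_\sigma(\mu)$ for $|\mu|\le1$ and $\sigma^{-2}\in[z_0,z_0+1]$, with inputs and outputs of $(dpz_0)^C$ digits, where $C$ is a large absolute constant. Then $\operatorname{cost}_p(\hat Q)\le(S+1)(dpz_0)^{O(1)}$.*

*Proof.* The function
$$
\varphi(z)=(2\pi)^{-d/2}z^{1+d/2}\int\hat Q(a)(a-\mu)e^{-z|a-\mu|^2/2}\,da
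$$
equals $I_\sigma^{\hat Q}(\mu)$ at $z=\sigma^{-2}$. By Cauchy–Schwarz, it is holomorphic for $\operatorname{Re}z>1/2$ and bounded by $2^pz_0^{O(d)}$ on the disc $|z-z_0|\le z_0-3/4$.

Interpolate at $N$ dyadic points of $[z_0,z_0+1/16]$, equally spaced at distance $\Theta(1/N)$. In Hermite's remainder formula at $z=1$, each node contributes a factor of at most
$$
\frac{z_0-15/16}{z_0-13/16}\le1-\frac1{8z_0}.
$$
So $N=(dpz_0)^{O(1)}$ nodes give error at most $2^{-p-1}$. The interpolation weights have modulus $(Nz_0)^{O(N)}$, so polynomially many digits suffice. ∎

For a policy obtained by squashing a Gaussian through an invertible map $g$, the update for $\hat Q$ is the Gaussian update for $\hat Q\circ g$ (Ciosek and Whiteson, 2020, Section 5.2). Corollaries 4 and 5 therefore transfer to logit-normal and log-normal policies, with a network that reads the action before squashing.

### 6.2 Discrete Actions and Factored Softmax Policies

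Let the action be $a\in\{0,1\}^d$, with each coordinate chosen by its own softmax. The sum in EPG now has $2^d$ terms. Parameterize the policy by $\mu_j=\mathbb E(-1)^{a_j}$. The update $I^{\hat Q}(\mu)=\nabla_\mu\mathbb E\hat Q(a)$ differs from the update for the logits only by known factors. Define analytic sequences as in Definition 1, and take variances under the uniform policy.

**Corollary 12 (Factored Softmax Policies).** *Under Assumption A there are networks $Q_d:\{0,1\}^d\to\{\pm1\}$ of polynomial size, with $\mathbb V[Q_d]\ge1/2$ for large $d$, such that every analytic sequence satisfies $\mathbb V[Q_d-\hat Q_d]>(1-d^{-c})\mathbb V[Q_d]$ for every $c>0$ and all large $d$.*

*Proof.* Take $n=\lfloor d/3\rfloor$, $b=1$ and $Q_d=f_0$. This function is $(-1)^s$, where $s$ is a sum of polynomially many conjunctions of at most $\ell+1$ literals. Each conjunction is one ReLU, and a second layer interpolates $(-1)^s$ at the integers. By (5), $|\mathbb Ef_0|\le\Pr[G(u)=0]\le2^{-m}+2^{-\lambda}$, which gives the variance bound.

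For any critic,
$$
\mathbb E\hat Q(a)=\sum_{k\in\{0,1\}^d}\mathcal F\hat Q(k)\prod_{j:\,k_j=1}\mu_j.
$$
If $k$ has $N\ge1$ ones, then $t\mapsto k^\top I^{\hat Q}(tk)$ is a polynomial of degree below $N$. Its coefficient of $t^{N-1}$ is $N\mathcal F\hat Q(k)$. Interpolation at $N$ dyadic points with spacing $\Theta(d^{-2})$ recovers this coefficient from polynomially many digits.

Suppose the claimed inequality fails, and put $h=(\hat Q_d-\mathbb E\hat Q_d)/2$ with uniform expectations. As in Step 1 above, $\mathbb Eh^2\le1$ and $\mathbb E[hf_0]\ge d^{-c}/8$. For large $d$, the restriction of $|\mathcal Fh|$ to $\{0,1\}^D$ is a probe with $K=1$. Lemma 8, with $W_1$ the indicator of $\{0,1\}$, gives $\mathbb E[hf_0]\le2^{-\lambda/10}$. This is a contradiction for large $d$. ∎

## 7. Related Work

### 7.1 Analytic and Numerical Policy Gradients

Fellows et al. (2018) derive EPG updates from a closed-form Fourier transform of the critic. Lemma 6 is a converse: an analytic update always yields a Gaussian-weighted Fourier transform. The identity (4) behind it is classical (Bargmann, 1961).

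Our bounds concern a fixed critic integrated against a range of policies. They do not restrict numerical quadrature (Petit et al., 2019). Nor do they restrict methods that fit a new object for the current policy, such as smoothed action values (Nachum et al., 2018) or Stein control variates (Liu et al., 2018).

### 7.2 Hardness of Integration and Tractable Models

Feischl et al. (2025) prove lower bounds for integrating a given network under the strong exponential time hypothesis, and give fast quadrature for one hidden layer. Those bounds do not exclude an integrable approximation of the network. Martens and Medabalimi (2014) prove lower bounds for sum-product networks.

Leland and Choi (2025) have the closest result that is independent of the representation. They show that approximating a distribution by any model with tractable marginals is NP-hard. Their target distributions have marginals that are already hard to approximate. Our targets are bounded networks whose policy integrals are all easy to approximate, and to our knowledge no such lower bound was known in that case.

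Broadrick et al. (2025) study functions whose multilinear extension can be evaluated efficiently, a class that contains the known tractable circuit models. Corollary 12 applies to this whole class, since partial derivatives of a multilinear polynomial are differences of its values. Efficient conversions between multilinear and Fourier representations were given by Broadrick et al. (2024).

### 7.3 Depth Separation and Cryptographic Hardness

Eldan and Shamir (2016) separate one hidden layer from two by showing that the spectrum of a shallow network cannot cover that of the target. We follow the same outline. Their obstruction is geometric and unconditional, and applies to one architecture. Ours is computational and conditional, and applies to every analytic critic.

Daniely and Vardi (2021) embed local generators in small networks with Gaussian inputs to prove hardness of learning, and Chen et al. (2022) prove hardness of learning two hidden layers. In those results a good hypothesis exists but cannot be found. Here the network contains no secret, and a good analytic critic does not exist.

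The function $f_0$ has the form of the Maiorana–McFarland construction (McFarland, 1973), whose Fourier transform encodes $G^{-1}$ when $G$ is a permutation. The use of large Fourier coefficients in cryptographic reductions goes back to Goldreich and Levin (1989). The proof of Lemma 7 uses the usual tensorization argument for Bonami's fourth-moment inequality.

## 8. Conclusions

We showed that, under Assumption A, no class of critics combines analytic Gaussian updates with the approximation power of two-hidden-layer networks. Under Assumption B, the exponential size of polynomial critics is the cost of analytic quadrature itself. Table 1 summarizes the results.

| Target | Requirement | Worst-case cost of the best critic | Assumption |
|---|---|---|---|
| One hidden layer | exact | polynomial | none |
| Two hidden layers | explain a $d^{-c}$ fraction of the variance | superpolynomial | A |
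| Two hidden layers | error $\epsilon\le d^{-1/2}$ | $(2/(\epsilon\sqrt d))^{\Theta(d)}$ | B |
| Two hidden layers | error $\epsilon>d^{-1/2}$ | between $2^{\Omega(\epsilon^{-2})}$ and $d^{O(\epsilon^{-2})}$ | B |

*Table 1: The cost of analytic EPG for 1-Lipschitz ReLU networks and Gaussian policies.*

These are worst-case statements about the accuracy of values and gradients. They do not prevent a quadratic critic from leading to a good policy on a particular task. Closing the logarithmic gap in the exponent of the last row remains open.

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 7

Split the $n$ bits of $u$ into $J=\lceil\lambda/40\rceil$ blocks, each of length at most $41\rho$. For each block, independently draw a uniform multilinear polynomial $\Gamma_j$ over $\mathbb F_2$ of degree at most three in its bits. Let $\Gamma=\sum_j\Gamma_j$ and $\chi_j=(-1)^{\Gamma_j}$. The number of monomials is at most $CJ\rho^3\le C\rho^2n$.

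Given at most four distinct points, a product of at most three affine functions equals one at any chosen point and zero at the others. The values of $\chi_j$ are therefore four-wise independent uniform signs. Expanding the fourth power gives, for complex coefficients,
$$
\mathbb E\Big|\sum_vc_v\chi_j(v)\Big|^4\le3\Big(\sum_v|c_v|^2\Big)^2.
$$

Write $\sum_uc_u\chi(u)=\sum_v\chi_1(v)Y_v$, where the $Y_v$ depend only on the other blocks. Conditioning on those blocks and using Minkowski's inequality gives
$$
\mathbb E\Big|\sum_v\chi_1(v)Y_v\Big|^4\le3\,\mathbb E\Big(\sum_v|Y_v|^2\Big)^2\le3\Big(\sum_v(\mathbb E|Y_v|^4)^{1/2}\Big)^2.
$$
By induction, $\mathbb E|\sum_uc_u\chi(u)|^4\le3^J(\sum_u|c_u|^2)^2$.

Applied to (5), this gives $\mathbb E|\mathcal Ff_0|^4\le3^JP^2$ at every frequency. Hence the sum in the lemma has expectation at most $3^J\le3\cdot2^{\lambda/25}$, and some $\Gamma$ satisfies the bound. ∎

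### A.2 Proof of Lemma 10

Let $\mathcal B=\{a:|a_j|\le\sqrt D/w\text{ for all }j\le D\}$. By Chebyshev's inequality, $\pi_0(\mathcal B^c)\le w^2$.

*First layer.* Truncate the Fourier series of each term $\psi=\psi_t(\vartheta^{B_0})$ at $|k|\le2TM_1/w$. By (9), this changes $\Psi$ by at most $w/2$ everywhere. Each term reads at most $\ell+1$ coordinates, so polynomially many summands remain. Taking real parts, each has the form
$$
|\mathcal F\psi(k)|\cos(\tau k^\top a+\text{const}).
$$
Replace each cosine by a piecewise linear interpolant on an interval containing the range of its argument over $\mathcal B$, extended by constants outside that interval. Polynomially many pieces make the total additional error at most $w/2$ on $\mathcal B$.

Add $\Omega a_1$, which takes two ReLUs, and call the result $\Phi_{\rm net}$. It is computed by one hidden layer of polynomial size, and $|\Phi_{\rm net}-\Phi|\le w$ on $\mathcal B$. Every interpolant has slopes in $[-1,1]$. The derivation of (11) therefore also gives $|\nabla\Phi_{\rm net}-\Omega e_1|\le w\Omega$ almost everywhere on $\mathbb R^d$. In particular, $\Phi_{\rm net}$ is strictly increasing in $a_1$, so its level sets have measure zero.

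*Second layer.* Let $g$ be the piecewise linear interpolant of the cosine with mesh $w$ on an interval containing $\Phi_{\rm net}(\mathcal B)$, again extended by constants. It has polynomially many pieces and satisfies $|g|\le1$ and $|g'|\le1$. On that interval, $|g-\cos|\le w$ and, away from the knots, $|g'+\sin|\le w$.

Put $Q=g(\Phi_{\rm net})/L$. This is a network of polynomial size, with $|Q|\le1/L$ and $|\nabla Q|\le(1+w)/2$. Almost everywhere on $\mathcal B$,
$$
|LQ-\cos\Phi|\le2w,\qquad|2\nabla Q+e_1\sin\Phi|\le3w.
$$
Outside $\mathcal B$ the two errors are at most 2 and 3. Their $L^2$ norms are thus at most $\sqrt8\,w\le3w$ and $\sqrt{18}\,w\le5w$. ∎

## References

B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*, 2017. ECCC TR17-063.

B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4), 2006.

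V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14, 1961.

O. Broadrick, S. Agarwal, G. Van den Broeck and M. Bläser. The limits of tractable marginalization. *ICML*, 2025. arXiv:2506.12020.

O. Broadrick, H. Zhang and G. Van den Broeck. Polynomial semantics of tractable probabilistic circuits. *UAI*, 2024.

S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*, 2022. arXiv:2202.05258.

K. Ciosek and S. Whiteson. Expected policy gradients for reinforcement learning. *Journal of Machine Learning Research*, 21, 2020. arXiv:1801.03326.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

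M. Feischl, B. Gräßle and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.

M. Fellows, K. Ciosek and S. Whiteson. Fourier policy gradients. *ICML*, 2018. arXiv:1802.06891.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

I. Haitner, O. Reingold and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing*, 42(3), 2013.

J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

H. Liu, Y. Feng, Y. Mao, D. Zhou, J. Peng and Q. Liu. Action-dependent control variates for policy optimization via Stein identity. *ICLR*, 2018.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

R. L. McFarland. A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory, Series A*, 15, 1973.

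O. Nachum, M. Norouzi, G. Tucker and D. Schuurmans. Smoothed action value functions for learning Gaussian policies. *ICML*, 2018.

B. Petit, L. Amdahl-Culleton, Y. Liu, J. Smith and P.-L. Bacon. All-action policy gradient methods: a numerical integration approach. arXiv:1910.09093, 2019.
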